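# Gaussian Fluctuations of the Overlap for Every Planted Spanning Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

A spanning tree $T$ is hidden in the complete graph on $n$ vertices. Its edges have independent weights with a continuous distribution function $F$, and the other edges have independent exponential weights of mean $n$. Moharrami, Moore and Xu computed the limiting expected overlap between $T$ and the minimum spanning tree (MST) when $T$ is a uniform spanning tree or a Hamiltonian path. We determine the overlap to second order for every tree. A scalar fixed-point equation gives its mean up to $o(n^{-1/2})$, and its fluctuations are Gaussian, with a variance that we identify. The normal approximation has a polynomial rate, uniformly over $T$ and $F$, with no assumption on degrees or local limits. As an application, for exponential planted weights of mean $\mu\to0$, the error of the MST ranges from $3\mu/4$ for the star to $\frac12\mu\log(1/\mu)$ for the path, and these shapes are asymptotically extremal.

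## 1 Introduction

In a planted problem, a combinatorial structure is hidden in a random graph, and an estimator is judged by its overlap with that structure. For sparse spanning structures the overlap can sometimes be computed exactly. Moharrami, Moore and Xu did so for planted matchings [13] and then for planted spanning trees [14], using local weak convergence [2]. That method gives the limit of the expected overlap, provided the planted structure has a suitable local limit. It gives neither a rate of convergence nor the law of the fluctuations.

In this paper we obtain both, for an arbitrary planted tree.

**Definition 1 (Planted tree of arbitrary shape).**

**Given:** a spanning tree $T$ of the complete graph on $[n]$, where $n\ge2$, and a continuous distribution function $F$ with $F(0)=0$.

**Observation:** the complete graph $G$ with independent edge weights, distributed according to $F$ on $T$ and exponentially with mean $n$ elsewhere.

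**Goal:** estimate $T$ from $G$.

Other laws for the unplanted weights reduce to this one, as explained in Section 2. Let $M$ be the MST of $G$, and let $X=|M\setminus T|$ count its wrong edges. Then
$$\operatorname{overlap}(M,T)=\frac{|M\cap T|}{n-1}=1-\frac{X}{n-1}.$$

Theorem 1 of [14] gives $\lim\mathbb E[\operatorname{overlap}(M,T)]$ for the uniform spanning tree and the Hamiltonian path. We strengthen it in two ways.

- **Every shape.** One formula gives the expected overlap for all trees, with error $o(n^{-1/2})$. This includes trees such as the star, which have no locally finite limit.
- **The limit law.** For every sequence of trees, the overlap is asymptotically normal around this formula, on the scale $n^{-1/2}$.

Because the formula is uniform in $T$, it can be optimized over shapes. This yields the best and worst cases for the MST when the signal is strong.

The proof explores $G$ using exponential clocks, a device from epidemic theory due to Sellke [16]; see also Scalia-Tomba [15]. At a single weight level, our fixed-point equation is the final-size equation of an epidemic with two levels of mixing [3, 4]. Using the same clocks at all levels is related to the simultaneous breadth-first walks applied to giant components in [8, 9]. The new difficulties are that the planted clusters evolve with the level, that their sizes obey no moment bound, and that the overlap depends on all levels, including the critical one.

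Central limit theorems are known for the *weight* of the unplanted MST, on the complete graph [12] and on lattices (see [5]). The closest work since [14] is that of Chen, Dhara and Lonkar [7]. They plant a uniform spanning tree in a sparse Erdős–Rényi graph and compute the limiting expected overlap of a randomized MST. Our theorem covers their estimator too, for every planted tree and to second order.

## 2 Asymptotic Overlap and Its Fluctuations

Let $T_s$ be the forest on $[n]$ formed by the planted edges of weight at most $s$. We call its components *clusters*, and write $\mathcal C_s(v)$ for the cluster of $v$. Put
$$h(s,b)=\frac1n\sum_{v}\mathbb E\big[1-e^{-b|\mathcal C_s(v)|}\big].$$
Let $\theta(s)$ be the largest solution in $[0,1]$ of the first equation below, and define $m=m(T,F)$ by the second:
$$\theta=h(s,s\theta),\qquad m=\frac12\int_0^\infty\big(1-\theta(s)^2\big)\,ds. \tag{1}$$

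To describe the variance, set
$$a(s)=s\theta(s),\qquad \gamma(s)=1-s\,\partial_bh(s,a(s)),\qquad \psi(t)=a(t)-\int_0^t\frac{\theta(s)}{\gamma(s)}\,ds,$$
where $\theta/\gamma$ is read as $0$ when $\theta=0$. By Lemma 1 below, $a$ takes each value $b>0$ at a unique point $\ell(b)$.

Give the vertices independent rate-one exponential *clocks* $\xi_v$. The *cone* consists of the weighted tree $T$ and an apex $o$, joined to each $v$ by an edge of weight $\ell(\xi_v)$. Let $Y$ be the degree of $o$ in the MST of the cone. Let $\tau_v$ be the least $s$ such that cone edges of weight at most $s$ connect $v$ to $o$. Define
$$Z=Y-\sum_v\psi(\tau_v),\qquad \sigma^2=\frac1n\operatorname{Var}Z. \tag{2}$$

We write $d_W$ for the Wasserstein-1 distance.

**Theorem 1.** *There is an absolute constant $C$ with the following properties.*

1. *For every $n$, $T$ and $F$ as in Definition 1,*
$$d_W\left(\frac{X-nm}{\sqrt n},\ \mathcal N(0,\sigma^2)\right)\le Cn^{-1/31}.$$
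2. *We always have $\sigma\le C$. If $F$ has a density, there are $\sigma_0>0$ and $n_0$, depending only on $F$, such that $\sigma\ge\sigma_0$ for all $n\ge n_0$ and all $T$.*

In particular, $\mathbb E[\operatorname{overlap}(M,T)]=1-m+O(n^{-1/2-1/31})$. For a fixed $F$ with a density and any sequence of trees,
$$\frac{\sqrt n}{\sigma}\big(\operatorname{overlap}(M,T)-(1-m)\big)\xrightarrow{d}\mathcal N(0,1).$$
If $T$ is random, these statements hold conditionally on $T$.

The next proposition evaluates $m$ for the two models of [14] and for the star. Write $p=F(s)$ and $x=e^{-b}$ for $b>0$, and let $y\in(0,1)$ solve $y=xe^{-p(1-y)}$. Define
$$h_{\rm path}=1-\frac{x(1-p)^2}{(1-px)^2},\qquad h_{\rm star}=1-(1-p)x,\qquad h_{\rm unif}=1-\frac{(1-p)y}{1-py}.$$
Let $m_{\rm path},m_{\rm star},m_{\rm unif}$ be given by (1), with $\theta=0$ when there is no positive solution.

**Proposition 1.** *For the path, $m=m_{\rm path}+O(\log n/n)$. For the star, $m=m_{\rm star}+O(\log n/n)$. For a uniform spanning tree and fixed $F$, $m\to m_{\rm unif}$ in $L^1$.*

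Thus the central limit theorem for the Hamiltonian path holds with the limiting overlap of [14] as its centering. In the notation of that paper, $1-\theta$ is $q$ for the path, and $(1-\theta,y)$ is $(p_U,p_B)$ for the uniform tree. The latter identification needs one correction: the factor $\exp(-(1-p_B))$ in equation (2) of [14] should read $\exp(-F(s)(1-p_B))$, because planted edges heavier than $s$ are deleted. The corresponding equations in [7] include this factor.

**Theorem 2.** *Let $F(s)=1-e^{-s/\mu}$, and put $m_{\min}=\liminf_n\min_Tm$ and $m_{\max}=\limsup_n\max_Tm$. As $\mu\to0$,*
$$m_{\min}\sim m_{\rm star}\sim\frac{3\mu}4,\qquad m_{\rm unif}\sim\frac\mu4\log\frac1\mu,\qquad m_{\max}\sim m_{\rm path}\sim\frac\mu2\log\frac1\mu .$$

It was observed numerically in [14] that, for small $\mu$, the MST recovers the uniform tree slightly better than the path. Theorem 2 proves this and shows that the ratio of the errors tends to two.

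**Other unplanted weights.** Suppose their distribution function $Q_n$ is continuous and strictly increasing on $[0,\infty)$, with $Q_n(0)=0$. The map $w\mapsto-n\log(1-Q_n(w))$ preserves the MST, makes these weights exponential, and replaces $F$ by a continuous $F_n$. Theorem 1(1) applies to $F_n$, since it is uniform in the planted law. If $nQ_n(w)\to w$ for each $w$, then $F_n\to F$ uniformly, and $m(T,F_n)-m(T,F)\to0$ uniformly in $T$ by Appendix A.

The estimator of [7] gives the edges of $T\cup\mathcal G(n,c/n)$ uniform weights in $[0,1]$ and returns the MST. Absent edges may be given any larger weights without changing the output. The map $w\mapsto-n\log(1-cw/n)$ therefore reduces it to Definition 1, with $F_n(s)\to\min(s/c,1)$.

## 3 Proof of the Normal Approximation

We prove Theorem 1(1) in four steps.

1. **Exploration.** We construct the graph and the clocks on one probability space.
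2. **Localization.** We show that the exploration stays close to the curve $b=a(s)$.
3. **Reduction to the cone.** We approximate $X-nm$ by $Z-\mathbb EZ$.
4. **Normal approximation on the cone.** We cut $T$ into independent pieces.

The appendices contain the proofs of the next two lemmas and of the remaining statements of Section 2.

We may assume that $n$ exceeds an absolute constant. Write $f\lesssim g$ for $f\le C(\log n)^Cg$ with $C$ absolute, and $\tilde O(g)$ for a term whose absolute value is $\lesssim g$. Fix
$$L=20\log n,\qquad\delta=n^{-1/15},\qquad\varepsilon=\sqrt{\delta/n}=n^{-8/15},\qquad\Delta=\frac1{\delta^2\sqrt n}=n^{-11/30}.$$

**Lemma 1.**

*(a) The functions $\theta$ and $a$ are nondecreasing. The function $a$ is continuous and takes each value $b>0$ at a unique point $\ell(b)$. Moreover $1-\theta(s)\le e^{1-s}$, and*
$$\vartheta(b):=b/\ell(b)=h(\ell(b),b)\in[1-e^{-b},1].$$

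*(b) For all $s,b>0$, we have $|b-a(s)|\le2|b-sh(s,b)|/h(s,b)$.*

*(c) Where $\theta>0$, we have $\theta/2\le\gamma\le1$ and $(\theta/\gamma)\,ds=\kappa(a(s))\,da(s)$ for a measurable $\kappa$ with values in $[0,1]$.*

*(d) If $r:=1-F(s)+1/n\le s/2$, then $\theta(s)\ge1-r/s\ge1/2$.*

We also need an identity. Let $\alpha\ge0$ be nondecreasing and unbounded, with $\alpha(s)\le s$, and put $\lambda(b)=\inf\{s:\alpha(s)\ge b\}$. For $c\ge0$,
$$\int_c^\infty\Big(1-\frac b{\lambda(b)}\Big)db=\frac12\int_c^\infty\Big(1-\frac{(\alpha(s)\vee c)^2}{s^2}\Big)ds, \tag{3}$$
since both sides integrate $b/s^2$ over $\{\alpha(s)\vee c<b<s\}$. In particular,
$$m=\int_0^\infty(1-\vartheta(b))\,db\le1. \tag{4}$$

Let $S(s,b)$ be the union of the clusters of $T_s$ that contain a clock at most $b$. Put $H(s,b)=|S(s,b)|/n$, so that $\mathbb EH=h$. Set
$$\Xi=H-h,\qquad D(b)=\Xi(\ell(b),b).$$

**Lemma 2.**

*(a) For all $s\ge0$ and $b>0$, $\operatorname{Var}H(s,b)\le5e^{-b/2}/(nb)$.*

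*(b) With probability $1-O(n^{-2})$, the following hold for all $s\ge0$ and $b,b'\in[\delta/4,3L]$. Every cluster of $T_s$ outside $S(s,\delta/4)$ has at most $4L/\delta$ vertices, and*
$$|\Xi(s,b)|\lesssim\frac1{\delta\sqrt n},\qquad|\Xi(s,b)-\Xi(s,b')|\lesssim\frac{\sqrt{|b-b'|}}{\delta\sqrt n}+\frac{|b-b'|}{\delta^2\sqrt n}+\frac1{n\delta}.$$

### Step 1: Exploration

On every pair of vertices, place *noise edges* whose weights form an independent Poisson process of rate $1/n$. We recover $G$ by keeping $T$ and the lightest noise edge on each unplanted pair. Declare each vertex a *seed* independently with probability $1-e^{-\varepsilon}$, and join the seeds to a new vertex $o$ by edges of weight zero. Call the resulting multigraph $G^+$.

Assume for now that a seed exists. Let $M^+$ be the MST of $G^+$, and put $X^+=|M^+\setminus T|$. By the cycle rule, $M^+\cap G\subseteq M$. Hence
$$|X^+-X|\le\#\{\text{seeds}\}+\#\{\text{noise edges of }M^+\text{ on planted pairs}\}. \tag{5}$$

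The exploration maintains a reached set $R\subseteq[n]$, a *level* $s$, and a time $b$. To *scan* a point $(v,w)\in R\times[0,s]$ is to look for noise edges of weight $w$ from $v$ to vertices currently outside $R$. We measure sets of such points by counting measure times Lebesgue measure, divided by $n$, and scan at unit speed.

Start at time $b=\varepsilon$, with $s=0$ and $R$ equal to the set of seeds. Then follow these rules.

- If part of $R\times[0,s]$ is unscanned, hold $s$ fixed and scan that part, one vertex at a time.
- Otherwise raise $s$, scanning new points as they appear. In this phase $b-\varepsilon=s|R|/n$.
- When a noise edge to $u\notin R$ is found, or $s$ reaches the weight of a planted edge from $R$ to $u\notin R$, add $\mathcal C_s(u)$ to $R$.

No part of any Poisson process is scanned twice, and different outside vertices use different pairs. Given the planted weights and the past, the outside vertices are therefore found independently, each at rate one.

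If $u$ is found by a noise edge, let $\xi_u$ be the time at which this happens. If a non-seed $u$ enters $R$ in another way, let $\xi_u$ be its entry time plus a fresh exponential variable. Give each seed a fresh exponential clock conditioned to be at most $\varepsilon$. By memorylessness, the clocks are independent rate-one exponentials, independent of the planted weights. We use them to build the cone.

Let $\Lambda(b)$ be the level at time $b$, with $\Lambda=0$ on $[0,\varepsilon]$. It is determined by the planted weights and the clocks that have rung by time $b$. The reached set at that time is $R(b)=S(\Lambda(b),b)$, and we use this formula for $b<\varepsilon$ as well. If there is no seed, we set $\Lambda=\infty$ after time $\varepsilon$, with $T_\infty=T$, and use the same formula.

Put $\Theta(b)=H(\Lambda(b),b)$. Let $Y'$ count the clocks that ring while their vertex is unreached. When there is a seed, $Y'$ is the number of seeds and found edges.

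Let $A(s)$ be $s/n$ times the number of vertices of $[n]$ connected to $o$ in $G^+$ by edges of weight at most $s$. The exploration leaves level $s$ at time $\varepsilon+A(s)$. Thus
$$A(s)=sH(s,\varepsilon+A(s)),\qquad\Lambda(\varepsilon+b)=\inf\{s:A(s)\ge b\}. \tag{6}$$

As in invasion percolation, we call the set $P$ of vertices added at one level $s_P>0$ a *pond*. It is a seedless component of the graph of edges lighter than $s_P$. Scanning it takes time $s_P|P|/n$. Let $\pi(b)=|P|/n$ while $P$ is being scanned, and $\pi(b)=0$ at other times. For $b>\varepsilon$,
$$0\le\Theta(b)-\frac{b-\varepsilon}{\Lambda(b)}\le\pi(b). \tag{7}$$

**Lemma 3.** *Let $\mathcal F$ be generated by the planted weights and the clocks. On the event that a seed exists,*
$$\mathbb E\big[|X^+-Y'|\mid\mathcal F\big]\le n\int_0^\infty\pi(b)\,db.$$

*Proof.* The seed edges, the edges that trigger additions to $R$, and the edges of the added clusters form a spanning tree $M'$ of $G^+$. It has $Y'$ unplanted edges.

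An edge of $M^+$ of weight $w>0$ either attaches the pond of level $w$, or lies inside a pond of higher level. In the first case it belongs to $M'$. In the second it belongs to $M'$ unless it is an unfound noise edge. So $|X^+-Y'|$ is at most the number of unfound noise edges that lie inside some pond $P$ and are lighter than $s_P$.

Given the whole exploration, the unscanned parts of the Poisson processes are still Poisson. The conditional mean of this number is therefore at most $\sum_Ps_P|P|^2/n=n\int\pi$. ∎

### Step 2: Localization

Let $\mathcal E\in\mathcal F$ be the event that a seed exists, all clocks are at most $L$, all ponds have at most $L/\varepsilon$ vertices, and the conclusions of Lemma 2(b) hold.

We have $\mathbb P(\mathcal E^c)=O(n^{-2})$. For the condition on ponds, note that as the level varies, the components of $G^+-o$ form a family of at most $2n$ sets, independent of the seeds. A set of more than $L/\varepsilon$ vertices is seedless with probability at most $e^{-L}$. We work on $\mathcal E$ throughout this step.

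**A bound valid at all times.** We claim that
$$|\Theta(b)-\vartheta(b)|\le|D(b)|+\pi(b)+\min(1,\varepsilon/b). \tag{8}$$
This is trivial for $b\le\varepsilon$. For $b>\varepsilon$, use (7) and the monotonicity of $H$ in $s$.

- If $\Lambda(b)\ge\ell(b)$, then $\vartheta+D\le\Theta\le\vartheta+\pi$.
- If $\Lambda(b)\le\ell(b)$, then $\vartheta-\varepsilon/b\le\Theta\le\vartheta+D$.

This proves (8). The bound does not deteriorate near the critical level, where $\gamma$ vanishes.

**Linearization away from the critical level.** Since $\Theta(L)=1$ and $\pi\le L/(\varepsilon n)=o(1)$, (7) gives $\Lambda(L)\le2L$. Hence $A(s)=s$ for $s\ge2L$, all edges of $M^+$ have weight at most $2L$, and $\pi$ vanishes after time $3L$.

Suppose $b\in[\delta/2,3L]$ and $s=\Lambda(b)\le2L$. By (7) and Lemma 2(b),
$$|b-sh(s,b)|\le\varepsilon+s\pi(b)+s|\Xi(s,b)|\lesssim\frac1{\delta\sqrt n}.$$
As $h(s,b)\ge1-e^{-b}\ge\delta/4$, Lemma 1(b) gives
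$$|b-a(\Lambda(b))|\lesssim\Delta. \tag{9}$$
It follows that
$$|A(s)-a(s)|\lesssim\Delta\qquad\text{if }s\le2L\text{ and }A(s)\vee a(s)\ge2\delta/3. \tag{10}$$
Indeed, if $A(s)\ge\delta/2$, apply (9) at $b=\varepsilon+A(s)$. Otherwise $s\le\Lambda(\varepsilon+\delta/2)$, and (9) at $b=\varepsilon+\delta/2$ gives $a(s)<2\delta/3$, so the hypothesis of (10) fails.

Now let $s\le2L$ and $a(s)\ge2\delta/3$, and expand the first equation of (6) around $b=a(s)$. Since $|\partial_b^2h|\le C/\delta^2$ in this range, the Taylor remainder is $\tilde O(\Delta^2/\delta^2)$. By (10) and Lemma 2(b), the change in $\Xi$ is $\tilde O(n^{-37/60})$. Both are $\tilde O(\varepsilon\delta)$, because $\Delta^2/\delta^2=\varepsilon\delta=n^{-3/5}$. We obtain
$$\gamma(s)\big(A(s)-a(s)\big)=sD(a(s))+(1-\gamma(s))\varepsilon+\tilde O(\varepsilon\delta). \tag{11}$$

**The ponds are small.** Consider a pond being scanned at a time $b\ge\delta$, and let $s$ be its level. By (9), $a(s)>2\delta/3$, so (11) holds at $s$ and just to its left. There $a$ and $\gamma$ are continuous.

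A jump of $D(a(\cdot))$ corresponds to one cluster joining the apex of the cone. By Lemma 2(b), it has size $\tilde O(1/(n\delta))$. Taking jumps in (11) gives
$$s\gamma(s)\pi(b)=\gamma(s)\big(A(s)-A(s-)\big)\lesssim\varepsilon\delta.$$
Since $s\gamma(s)\ge a(s)/2\ge\delta/3$, we get $\pi(b)\lesssim\varepsilon$ for $b\ge\delta$. Therefore
$$\int_0^\infty\pi(b)\,db\lesssim\frac{\delta}{\varepsilon n}+\varepsilon\lesssim\varepsilon. \tag{12}$$

### Step 3: Reduction to the Cone

**Lemma 4.** *In the coupling of Step 1, $\ \mathbb E\big|X-nm-(Z-\mathbb EZ)\big|\lesssim n\varepsilon$.*

*Proof.* Put
$$U(b)=n-|S(\ell(b),b)|=\#\{v:a(\tau_v)>b\},$$
and define
$$N'=Y'-n\int_0^\infty(1-\Theta)\,db,\qquad N=Y-\int_0^\infty U\,db.$$
By Kruskal's algorithm, $Y$ counts the clocks that ring, at some time $b$, while their vertex is outside $S(\ell(b),b-)$.

Use the filtration that reveals all planted weights at time zero and each clock when it rings. Then $N$ and $N'$ are sums of integrals of predictable indicators against the orthogonal martingales $\mathbf 1\{\xi_v\le b\}-b\wedge\xi_v$. In particular $\mathbb EN=0$. The sets $S(\Lambda(b),b)$ and $S(\ell(b),b)$ are nested, so the martingale isometry gives
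$$\mathbb E(N'-N)^2=n\,\mathbb E\int_0^\infty|\Theta-\vartheta-D|\,db\lesssim\sqrt n. \tag{13}$$
On $\mathcal E$ we used (8), (12) and Lemma 2(a), noting that the integrand vanishes after time $L$. On $\mathcal E^c$ the integral is at most $\max_v\xi_v$, whose contribution is negligible by Cauchy–Schwarz.

By Lemma 1(c),
$$Z=Y-\int_0^\infty(1-\kappa)U\,db. \tag{14}$$
Since $U-\mathbb EU=-nD$, this and (4) give
$$Z-\mathbb EZ=N-n\int_0^\infty\kappa D\,db,\qquad Y'-nm=N'-n\int_0^\infty(\Theta-\vartheta)\,db. \tag{15}$$

By (5), Lemma 3 and (12), we have $\mathbb E[|X-Y'|;\mathcal E]\lesssim n\varepsilon$. Here we used that the expected number of noise edges of weight at most $2L$ on planted pairs is at most $2L$. The event $\mathcal E^c$ contributes $O(1)$ to the expectation in the lemma, since $X,nm\le n$ and $\sigma\le C$ (Appendix C). It remains to show that, on $\mathcal E$, the two integrals in (15) differ by $\tilde O(\varepsilon)$ in mean.

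By (8), (12) and Lemma 2(a), the early times satisfy
$$\mathbb E\Big[\int_0^{\delta+\varepsilon}\big(|\Theta-\vartheta|+|D|\big)db;\ \mathcal E\Big]\lesssim\sqrt{\delta/n}+\varepsilon\lesssim\varepsilon. \tag{16}$$
For later times, replace $\Theta$ by $(b-\varepsilon)/\Lambda(b)$, using (7) and (12). Then apply (3) to $A$ and to $a$:
$$\int_{\delta+\varepsilon}^\infty(\Theta-\vartheta)\,db=\int_\delta^\infty\frac{(A\vee\delta)^2-(a\vee\delta)^2}{2s^2}\,ds+\tilde O(\varepsilon). \tag{17}$$
For $s>2L$ the integrand lies in $[0,e^{1-s}]$ and is negligible. For $s\le2L$, (10) gives
$$(A\vee\delta)^2-(a\vee\delta)^2=2a(A-a)\mathbf 1\{a\ge\delta\}+\tilde O(\Delta^2)+\tilde O(\delta\Delta)\mathbf 1_J,$$
where $J$ is an interval on which $|a-\delta|\lesssim\Delta$. Because $a(s)/s$ is nondecreasing, $\int_Jds/s\lesssim\Delta/\delta$. Both error terms therefore contribute $\tilde O(\Delta^2/\delta)$ to (17), and $\Delta^2/\delta\le\varepsilon$.

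By (11) and $\theta/\gamma\le2$, the main term is
$$\int_{\ell(\delta)}^{2L}\frac\theta s(A-a)\,ds=\int_{\ell(\delta)}^{2L}\frac\theta\gamma D(a(s))\,ds+\tilde O(\varepsilon)=\int_\delta^{a(2L)}\kappa D\,db+\tilde O(\varepsilon).$$
Since $a(2L)\ge L$, the remaining tail of $\int\kappa D$ is negligible in mean by Lemma 2(a). Together with (16), this proves the lemma. ∎

### Step 4: Normal Approximation on the Cone

Root $T$. Repeatedly choose a lowest vertex whose remaining subtree has more than $n^{2/3}$ vertices, and remove that subtree. The chosen vertices form a set $B$ with $|B|\le n^{1/3}$. Every component of $T-B$, which we call a *piece*, has at most $n^{2/3}$ vertices.

Set the clocks and the apex-edge weights of the vertices of $B$ to zero. Let $Z^B$ be the resulting value of (14), with $\ell$ and $\kappa$ unchanged. Both before and after this modification, every vertex $v$ satisfies
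$$\big\||\mathcal C_s(v)|\,\mathbf 1\{v\notin S(s,b)\}\big\|_4\le\max_{1\le k\le n}ke^{-bk/4}\le\min\Big(n,\frac{Ce^{-b/8}}b\Big). \tag{18}$$
The right side has integral $O(\log n)$ over $b>0$. Changing one edge weight changes an MST by at most one exchange. Also, $U(b)$ decreases by at most the total size of the unreached clusters that meet $B$. Hence
$$\|Z-Z^B\|_2\lesssim n^{1/3}. \tag{19}$$

After the modification, a vertex is reached as soon as its cluster meets $B$. Consequently $Z^B=|B|+\sum_jZ_j$, where $Z_j$ is the contribution of the $j$th piece and depends only on its clocks and its incident edges. The $Z_j$ are independent. If $Z_j$ involves $n_j$ variables, then $n_j\le3n^{2/3}$ and $\sum_jn_j\le2n$.

Resampling one variable changes $Y$ by at most one. It changes $U(b)$ by at most the size of an unreached cluster, in one of the two configurations, that contains the affected vertex or an end of the affected edge. By (18), the Doob martingale increments of $Z_j$ have $L^4$ norm $\tilde O(1)$. Burkholder's inequality gives $\|Z_j-\mathbb EZ_j\|_4\lesssim\sqrt{n_j}$. Thus
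$$\beta:=\sum_j\mathbb E|Z_j-\mathbb EZ_j|^3\lesssim n^{4/3}.$$

By the $L^1$ Berry–Esseen theorem [6, Chapter 4], a sum of independent centered variables, with total variance $V$ and total third absolute moment $\beta$, is within $C\beta/V$ of $\mathcal N(0,V)$ in $d_W$. This distance is also at most $2\sqrt V$, so it is at most $C\beta^{1/3}\lesssim n^{4/9}$.

By (19), replacing $Z^B$ by $Z$ changes both the centered variable and its standard deviation by $\tilde O(n^{1/3})$. Lemma 4 now gives
$$d_W\big(X-nm,\ \mathcal N(0,n\sigma^2)\big)\lesssim n^{7/15}+n^{4/9}+n^{1/3}\lesssim n^{1/2-1/30}.$$
This proves Theorem 1(1). ∎

## 4 Conclusions and Open Problems

For every planted tree, equation (1) gives the overlap of the MST, and the cone functional (2) gives its Gaussian fluctuations. Several questions remain. The exponent $1/31$ has not been optimized. For a uniform spanning tree our normal approximation is conditional on the tree, and an unconditional version would also require the fluctuations of $m(T,F)$. Finally, we do not know which shapes are extremal for a fixed $\mu$.

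## Appendix A: The Fixed-Point Equation

With $g(k)=ke^{-bk}$, we have
$$1-h(s,b)=\frac1n\,\mathbb E\sum_{\mathcal C}g(|\mathcal C|), \tag{20}$$
where the sum runs over the clusters of $T_s$. For fixed $b>0$, the function $h$ is a nondecreasing polynomial in $p=F(s)$. One edge changes the sum by at most $2\max g\le1/b$, so $\partial h/\partial p\le1/b$.

**Proof of Lemma 1.** Let $u=1-e^{-b|\mathcal C_s(v)|}$, with $v$ a uniform vertex. Then
$$h-b\,\partial_bh=\mathbb E\big[u+(1-u)\log(1-u)\big]\ge\tfrac12\mathbb Eu^2\ge\tfrac12h^2. \tag{21}$$
So $b\mapsto b/h(s,b)$ has derivative at least $1/2$. If $a(s)>0$, it is the unique point where this function equals $s$. If $a(s)=0$, the limit of the function at zero is at least $s$. In both cases (b) follows.

The function $\theta$ is nondecreasing because $h$ is monotone in both arguments. For $b>0$, the map $s\mapsto sh(s,b)$ increases continuously and strictly from $0$ to $\infty$. Hence the monotone function $a$ takes each positive value exactly once, and so is continuous. From $h\ge1-e^{-b}$ we get the range of $\vartheta$ and the bound $\ell(b)\le1+b$. Thus $a(s)\ge s-1$ and $1-\theta(s)\le e^{-a(s)}\le e^{1-s}$. This proves (a).

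At $b=a(s)>0$ we have $\gamma=(h-b\,\partial_bh)/h$, which lies in $[\theta/2,1]$ by (21). Regard $p$ and $s$ as separate variables in the equation $b=sh$. By the implicit function theorem, its positive root is smooth, with $s$-derivative $\theta/\gamma$ and nonnegative $p$-derivative. Therefore $da\ge(\theta/\gamma)\,ds$, which proves (c).

The expected number of clusters is at most $nr$, so (20) gives $1-h(s,b)\le r/(eb)$. If $r\le s/2$, then $h(s,s/2)\ge1/2$, and hence $\theta(s)\ge1/2$. Taking $b=a(s)\ge s/2$ gives (d). ∎

**Stability of $m$.** Suppose $h$ and $h'$ are continuous, nondecreasing in both arguments, concave in $b$, and between $1-e^{-b}$ and $1$. By concavity, $a(s)\ge b$ if and only if $sh(s,b)\ge b$, and likewise for $h'$. So (4) holds for both. If $\ell'(b)\ge\ell(b)$, then
$$\vartheta'(b)\le\vartheta(b)\le h(\ell'(b),b)\le\vartheta'(b)+\sup_s|h-h'|(s,b).$$
By symmetry,
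$$|m-m'|\le\int_0^\infty\min\Big(e^{-b},\ \sup_s|h-h'|(s,b)\Big)db. \tag{22}$$
Together with $\partial h/\partial p\le1/b$, this shows that $m(T,F)$ is continuous in $F$ for the supremum norm, uniformly in $T$.

**Proof of Proposition 1.** On the two-sided infinite path, the cluster of a vertex extends by independent geometric lengths in the two directions. This gives $h_{\rm path}$. Restricting to $n$ consecutive vertices affects only the two end clusters, so $|h-h_{\rm path}|\le2/(nb)$. In the star, all clusters but one are isolated leaves, and (20) gives the same bound for $h_{\rm star}$. Now apply (22).

For the uniform tree, the empirical distribution of neighborhoods of any fixed radius converges in probability to that of the skeleton tree [1, 11]. This is a one-sided infinite path from the root, with an independent Poisson(1) Galton–Watson tree rooted at each of its vertices. The function $e^{-b|\mathcal C_s(v)|}$ is determined up to $e^{-bk}$ by the percolated neighborhood of radius $k$. Hence $1-h$ converges in probability to the generating function of the root cluster, which is
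$$\sum_{j\ge1}(1-p)p^{j-1}y^j=1-h_{\rm unif}.$$
The convergence is uniform in $p$ by the Lipschitz bound. Inequality (22) and dominated convergence complete the proof. ∎

## Appendix B: Proof of Lemma 2

**(a)** For $k\ge1$ we have $g(k)\le g_*:=e^{-b/2}/b$. Given $T_s$, the clusters belong to $S(s,b)$ independently, so
$$\operatorname{Var}(nH\mid T_s)\le\sum_{\mathcal C}|\mathcal C|\,g(|\mathcal C|)\le ng_*.$$

The conditional mean of $nH$ is $n-\sum_{\mathcal C}g(|\mathcal C|)$. Root $T$. For an edge $e\notin T_s$, let $k_e$ and $k_e'$ be the sizes of the clusters below and above it. Adding $e$ changes the conditional mean by
$$d_e=g(k_e)+g(k'_e)-g(k_e+k'_e).$$
We have $0\le d_e\le2g_*$. Also $d_e\le2k_e$, because $g$ is 1-Lipschitz. Distinct edges outside $T_s$ have distinct clusters below them, so $\sum_ek_e\le n$. The Efron–Stein inequality [10] bounds the variance of the conditional mean by
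$$p\,\mathbb E\sum_{e\notin T_s}d_e^2\le4ng_*.$$
Adding the two bounds proves (a).

**(b)** As $s$ varies, at most $2n$ different clusters occur. A cluster of more than $4L/\delta$ vertices has no clock below $\delta/4$ with probability at most $e^{-L}$. This proves the assertion on cluster sizes.

Fix $s$ and $b<b'$ in $[\delta/4,3L]$, and put $\hat h=\mathbb E[H\mid T_s]$. One edge changes $\hat h(s,b)$ by at most $C/(n\delta)$. It changes $\hat h(s,b')-\hat h(s,b)$ by at most $C(b'-b)/(n\delta^2)$. By the bounded differences inequality, $\hat h-h$ satisfies both required estimates with probability $1-O(n^{-10})$.

For $H-\hat h$, condition on $T_s$. The clusters of more than $4L/\delta$ vertices contribute at most $e^{-L}$, except with probability $ne^{-L}$. The others contribute independent centered terms bounded by $4L/(n\delta)$. Their total variance is at most $C/(n\delta)$ for $H(s,b)$. For $H(s,b')-H(s,b)$ it is at most
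$$\frac{b'-b}{n^2}\sum_{\mathcal C}|\mathcal C|^3e^{-b|\mathcal C|}\le\frac{C(b'-b)}{n\delta^2}.$$
Bernstein's inequality gives both estimates for $H-\hat h$, again with probability $1-O(n^{-10})$.

Take a union bound over grids of mesh $1/n$ in $F(s)$, $b$ and $b'$. With probability $1-O(n^{-2})$, each grid interval contains at most $L$ planted weights or clocks. By the assertion on cluster sizes, each of these changes $H$ by at most $4L/(n\delta)$. The derivatives of $h$ in $p$ and $b$ are $O(1/\delta)$. So $\Xi$ varies by $\tilde O(1/(n\delta))$ on each grid cell, and the estimates extend to all points. ∎

## Appendix C: Proof of Theorem 1(2)

**Upper bound.** The variable $Y$ is a function of $2n-1$ independent weights, each of which changes it by at most one. Hence $\operatorname{Var}Y\le n$. By (14), Minkowski's inequality and Lemma 2(a),
$$\sigma\le1+\sqrt5\int_0^\infty b^{-1/2}e^{-b/4}\,db .$$

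**Lower bound.** Let $f$ be the density of $F$, and choose $t>0$ with $1-F(t)=t/4$. For $n\ge4/t$, Lemma 1(d) gives $\theta(t)\ge1/2$. By Lemma 1(c), $da\ge ds/2$ on $(t,\infty)$.

At least half of the vertices of $T$ have degree at most three. Since $T$ is bipartite, they contain an independent set $I$ of size at least $n/4$. Call $v\in I$ *good* if all its neighbors have clocks at most $t/2$, and all cone edges at $v$ have weight greater than $t$. This event has probability at least
$$c_1=(1-e^{-t/2})^3e^{-t}(t/4)^3.$$

Condition on the set of good vertices and on the weights of all cone edges not incident to them. The neighbors of a good vertex $v$ are connected to the apex by level $t$. So $v$ attaches by its lightest edge, whose weight is $\tau_v$, and affects nothing else. Up to a conditionally constant term, $Z$ is therefore the sum over good $v$ of the conditionally independent variables
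$$\mathbf 1_{E_v}-\psi(\tau_v),$$
where $E_v$ is the event that the lightest edge at $v$ is its apex edge.

Under this conditioning, the laws of $\tau_v$ restricted to $E_v$ and to $E_v^c$ are
$$\mathbb P(\tau_v>s)\,da(s)\qquad\text{and}\qquad\mathbb P(\tau_v>s)\,\frac{\deg(v)f(s)}{1-F(s)}\,ds,\qquad s>t.$$
Both dominate the measure $e^{-s}(1-F(s))^3\min(\frac12,f(s))\,ds$ on $(t,\infty)$. Its mass $c_2$ is positive and depends only on $F$. Using $r(1-r)\ge\frac12\min(r,1-r)$, we get
$$\operatorname{Var}\big(\mathbf 1_{E_v}-\psi(\tau_v)\big)\ge\mathbb E\operatorname{Var}(\mathbf 1_{E_v}\mid\tau_v)\ge c_2/2.$$
Hence $\sigma^2\ge c_1c_2/8$. ∎

## Appendix D: Proof of Theorem 2

Write $q=1-p=e^{-s/\mu}$ and $t_\mu=\mu\log(1/\mu)$. Fix $\eta\in(0,1)$, and let $\mu$ be small. By Proposition 1, $m_{\min}\le m_{\rm star}$ and $m_{\rm path}\le m_{\max}$.

**The best shape.** For every tree, (20) and $a(s)\le s$ give
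$$1-\theta(s)\ge\frac1n\,\mathbb E\sum_{\mathcal C}(1-s|\mathcal C|)\ge q-s.$$
Substitute $s=\mu t$ in (1). Fatou's lemma yields
$$\liminf_{\mu\to0}\frac{m_{\min}}\mu\ge\frac12\int_0^\infty\big(1-(1-e^{-t})^2\big)dt=\frac34.$$
For the star, $\theta\ge p$, so $m_{\rm star}\le3\mu/4$.

**The worst shape.** For $s\ge t_\mu$ we have $q\le\mu\le s/4$, so Lemma 1(d) applies for large $n$. Combine it with $1-\theta\le e^{1-s}$ and use dominated convergence:
$$m_{\max}\le\frac{t_\mu}2+\int_{t_\mu}^\infty\frac qs\,ds=\frac{t_\mu}2+o(\mu).$$
For the path, $\partial_bh_{\rm path}(s,0)=(1+p)/q\le2/q$. By concavity, $\theta(s)=0$ whenever $2s<q$, which holds for $s\le(1-\eta)t_\mu$. Thus $m_{\rm path}\ge(1-\eta)t_\mu/2$.

**The uniform tree.** Here $\partial_bh_{\rm unif}(s,0)=q^{-2}$. So $\theta(s)=0$ for $s\le(1-\eta)t_\mu/2$, and $m_{\rm unif}\ge(1-\eta)t_\mu/4$.

For the upper bound, let $s\ge t_\mu/2$ and $b_0=t_\mu/4$. Then $q^2\le\mu=o(b_0)$. At $b=b_0$, the number $z=1-y$ satisfies $-\log(1-z)=b_0+pz$. Either $z>1/2$ or $b_0\le qz+z^2$, and in both cases $z\ge\sqrt{b_0}/2$. Hence, for all $b\ge b_0$,
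$$1-h_{\rm unif}(s,b)\le\frac qz\le\frac{2q}{\sqrt{b_0}}\le\frac12.$$
Since $s/2\ge b_0$, this gives first $\theta(s)\ge1/2$ and then $1-\theta(s)\le2q/\sqrt{b_0}$. The integral of the last bound over $s\ge t_\mu/2$ is $o(\mu)$. Therefore $m_{\rm unif}\le t_\mu/4+o(\mu)$.

Letting $\eta\to0$ completes the proof. ∎
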